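# Exact rates and inconsistency of penalized splines for extremal quantile regression with a varying tail index

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the extreme value index does not depend on the covariate, a spline with a quadratic penalty of order $m$ estimates a high conditional quantile with relative error of order $k^{-m/(2m+1)}$, where $k=n(1-\tau)$. We determine how far this extends to a varying index $\gamma(x)>0$. We assume a uniform design, equidistant knots, a Pareto-type tail with $m$ times differentiable quantile curves, and $k=n^{\eta+o(1)}$. Put $\theta=(\max\gamma-\min\gamma)(1-\eta)/\eta$, and let the number of knots be polynomially larger than $k$ and polynomially smaller than $n$. If $m/(2m+1)<\theta<2m$, the best rate exponent over all smoothing parameters lies between $(2m-\theta)/(4m+2)$ and $(2m-\theta)/(4m+1)$ for every such model. Both ends are attained, the second by splines of degree at least $2m-1$. If $\theta>2m$, the estimator is inconsistent however the smoothing parameter is chosen. We also give the exponents for fewer knots. With the $\ell_1$ penalty, the constant-index rate is retained up to logarithms.

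## 1 Introduction

High conditional quantiles describe the risk of large losses, floods or pollution levels. In such data a covariate may change the heaviness of the tail as well as its location and scale. The height of the quantile curve then varies over many orders of magnitude. This paper studies the effect of that variation on penalized spline estimation.

Chernozhukov (2005) and Wang et al. (2012) developed linear extremal quantile regression with a common extreme value index (EVI). Kernel estimators that allow a varying EVI were studied by Gardes and Girard (2012), Daouia et al. (2013) and Li and Peng (2026). For penalized splines, Claeskens et al. (2009) treated mean regression, while Yoshida (2013) and Huang and Su (2021) obtained rates at a fixed quantile level. The $\ell_1$ penalty for quantile curves was studied by Koenker et al. (1994). Madrid Padilla and Chatterjee (2022) gave global risk bounds for its discrete version at a fixed level, and Ghoshal and Chatterjee (2026) characterized the first-order fit pointwise.

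The closest work is Yoshida (2019), who considered the $\ell_2$-penalized spline at intermediate levels, where $\tau\to1$ and $k=n(1-\tau)\to\infty$. Under a common EVI, that paper gives the relative mean squared error $O(k^{-2m/(2m+1)})$ and extrapolates the fit to extreme levels. It uses many knots, so that only the smoothing parameter needs tuning. Its conclusion asks how the estimator performs when the EVI varies, and proposes the $\ell_1$ penalty as a further problem.

We answer the first question by lower bounds that hold simultaneously for all smoothing parameters. They therefore cover cross-validation and even a choice made with knowledge of the true curve. For every smooth nonconstant EVI, we construct a fixed distribution on which a power of $k$ is lost, and a matching upper bound identifies that power. Beyond a first threshold on the range of the EVI, a power is lost for every distribution satisfying our conditions. Beyond a second, the estimator is inconsistent if the knots outnumber $k$ by a power. The proof of the upper bound also shows that the $\ell_1$ penalty avoids the loss.

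Section 2 gives the conditions. Section 3 states the results for intermediate and extreme order quantiles, and Section 4 concludes. All proofs are in the Appendix.

## 2 Conditional extremal quantiles

### 2.1 Tail model

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, and let $q_Y(\tau|x)$ be the conditional quantile. Write
$$\alpha=1-\tau,\quad k=n\alpha,\quad L=\log n,\quad q(x)=q_Y(\tau|x),\quad R=Y/q(X)-1.$$
The subscripts $+$ and $-$ denote the maximum and minimum of a function on $[0,1]$. Fix an integer $m\ge1$.

**Conditions A.** There are constants $A,\alpha_0>0$ and a continuous function $\gamma>0$ such that the following hold for $\alpha\le\alpha_0$.

- **A1.** $X$ is uniform on $[0,1]$, and the conditional distribution functions of $Y$ are continuous.
- **A2.** $q>0$, and $\log q(x)/\log(1/\alpha)\to\gamma(x)$ uniformly as $\alpha\to0$.
- **A3.** $q\in C^m[0,1]$, and $|q^{(j)}|\le A\{\log(1/\alpha)\}^jq$ for $1\le j\le m$.
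- **A4.** For both signs, all $x$ and $0<t\le1/2$, we have $A^{-1}\alpha t\le P(0<\pm R\le t\mid X=x)\le A\alpha t$.

Condition A2 identifies the EVI. The logarithms in A3 arise from differentiating $\alpha^{-\gamma(x)}$, and A4 is the local behavior of a Pareto-type density. All four conditions hold in the model
$$Y=f(X)+h(X)U^{-\gamma(X)},\tag{1}$$
where $X$ and $U$ are independent and uniform on $[0,1]$, $f,h,\gamma\in C^m$, and $h,\gamma>0$. A constant $\gamma$ gives a location-scale model of the type in Yoshida (2019).

### 2.2 B-spline model

Let $S_K$ be the space of splines of degree $p\ge m$ on $[0,1]$ with simple knots $j/K$.

**Conditions B.**

- **B1.** $k=n^{\eta+o(1)}$ for some $\eta\in(0,1)$.
- **B2.** $K=k^{\kappa+o(1)}$, where $1/(2m+1)<\kappa<1/\eta$.

The lower limit in B2 makes the spline approximation error negligible. The upper limit says that $K$ is polynomially smaller than $n$, as in Yoshida (2019). By A2 and B1,
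$$q_+/q_-=k^{\theta+o(1)},\qquad \theta=(\gamma_+-\gamma_-)\frac{1-\eta}{\eta}.\tag{2}$$

## 3 Penalized B-spline estimator with a varying index

### 3.1 Estimation of intermediate order quantiles

For $r\in\{1,2\}$ and $\lambda>0$, let $\tilde q=\tilde q_Y(\tau|\cdot)$ be any minimizer over $s\in S_K$ of
$$\sum_{i=1}^n\rho_\tau(Y_i-s(X_i))+\lambda\int_0^1|s^{(m)}|^r,\qquad \rho_\tau(u)=u\{\tau-I(u<0)\}.\tag{3}$$
The estimator of Yoshida (2019) has $r=2$. Define
$$\mathcal E_1(\lambda)=\int_0^1|\tilde q/q-1|,\qquad \mathcal E_\infty(\lambda)=\sup_{[0,1]}|\tilde q/q-1|.$$
All bounds below hold for every minimizer. Lower bounds are stated for $\mathcal E_1$ and upper bounds for $\mathcal E_\infty$, so both apply to every intermediate norm. Put
$$\rho_1=\max\left\{\frac{1-\kappa}2,\frac{2m-\theta}{4m+2}\right\},\qquad \rho_2=\max\left\{\frac{1-\kappa}2,\frac{2m-\theta}{4m+1}\right\}.$$

**Theorem 1.** *Let $r=2$ and assume Conditions A and B. Then*
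$$P\{\mathcal E_1(\lambda)>k^{-\rho}\text{ for all }\lambda>0\}\to1$$
*in each of the following cases.*

*(a) $\theta>m/(2m+1)$ and $\rho>\max(\rho_2,0)$.*

*(b) $\rho>\max(\rho_1,0)$, and the model is (1) with $f=0$, any nonconstant positive $\gamma\in C^{m+1}$, and*
$$h(x)=2+\sum_{l\ge1}l^{-2}2^{-lm}\cos(2^lx).$$

In both cases the critical exponent is strictly below the constant-index value $m/(2m+1)$. For larger $\theta$, consistency itself fails.

**Theorem 2.** *Let $r=2$ and assume Conditions A and B with $\kappa>1$ and $\theta>2m$. There is $c>0$ such that*
$$P\{\mathcal E_1(\lambda)\ge c\text{ for all }\lambda>0\}\to1.$$

The next theorem shows that these bounds are sharp.

**Theorem 3.** *Let $r=2$ and assume Conditions A and B with $\kappa<1$ or $\theta<2m$. Then $P\{\mathcal E_\infty(\lambda)\le k^{-\rho}\}\to1$ in each of the following cases.*

*(a) $0<\rho<\rho_1$ and $\lambda=k^{1-2\rho_1}/q_+$.*

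*(b) $0<\rho<\rho_2$, $\lambda=k^{1-\rho_2}/q_+$ and $p\ge2m-1$, and the model is (1) with $f=0$, $h=1$ and $\gamma\in C^{2m}$ constant near each endpoint.*

Thus, when $\rho_1>0$, the best error in the model of Theorem 1(b) is $k^{-\rho_1+o_P(1)}$, and no model is worse. If also $\theta>m/(2m+1)$, the best error in the setting of Theorem 3(b) is $k^{-\rho_2+o_P(1)}$, and no model is better. For $\kappa>1$, the boundary between consistency and inconsistency is
$$\eta=\frac{\gamma_+-\gamma_-}{\gamma_+-\gamma_-+2m}.$$

For example, take $m=2$ and $\kappa>1$. If $\eta=1/3$ and $\gamma_+-\gamma_-=1/2$, the worst-case exponent falls from $2/5$ to $3/10$. If $\eta=0.1$, the value used for the highest intermediate level by Wang et al. (2012) and Yoshida (2019), the estimator is inconsistent once $\gamma_+-\gamma_->4/9$.

**Remark 1.** The exponents can be anticipated from the equivalent bandwidth of Silverman (1984). The expected check loss has curvature of order $k/q(x)$, which suggests the bandwidth $\{\lambda q(x)/k\}^{1/(2m)}$. Its largest and smallest values have ratio $k^{\theta/(2m)+o(1)}$ for every $\lambda$. The bias where the tail is heaviest must therefore be balanced against the variance where it is lightest. The linearization behind this picture is not valid for all $\lambda$, and our proofs do not use it.

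For $r=1$, both terms of (3) scale linearly with the height of the curve, and the conflict disappears.

**Theorem 4.** *Let $r=1$ and assume Conditions A. Put $v_k=(L^2/k)^{m/(2m+1)}$ and $\lambda=kL^{-m}v_k^2$. There is $C=C(A,m,p)$ such that, if $n\ge3$, $\alpha\le\alpha_0$, $k\ge CL^2$ and $K\ge Lk^{1/(2m+1)}$, then*
$$P\{\mathcal E_\infty(\lambda)\le Cv_k\}\ge1-n^{-2}.$$

This choice of $\lambda$ involves no unknown quantity.

### 3.2 Estimation of extreme order quantiles

We use the extrapolation of Weissman (1978), in the form adopted by Wang et al. (2012) and Yoshida (2019). Let $n^\eta\le M=o(n)$ with $0<\eta<1$, and put $1-\tau_j=([n^\eta]+j)/(n+1)$ for $j\le M$. Fit each level as in Theorem 4 and define
$$\hat\gamma(x)=\frac1{M-1}\sum_{j=1}^{M-1}\log\frac{\tilde q_Y(\tau_j|x)}{\tilde q_Y(\tau_M|x)},\qquad \hat q_Y(\tau_E|x)=\left(\frac{1-\tau_M}{1-\tau_E}\right)^{\hat\gamma(x)}\tilde q_Y(\tau_M|x).$$
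We add a second-order condition.

- **A5.** For some $\nu>0$ and some function $h>0$, $|\log\{\alpha^{\gamma(x)}q(x)/h(x)\}|\le A\alpha^\nu$ for all $x$ and $\alpha\le\alpha_0$.

**Theorem 5.** *Assume A1–A5 and $K\ge L(2M)^{1/(2m+1)}$. Put $e_n=v_M+(M/n)^\nu+n^\eta L/M$. For any sequence $\tau_E\in[\tau_M,1)$,*
$$\sup_x|\hat\gamma(x)-\gamma(x)|=O_P(e_n),\qquad \sup_x\left|\log\frac{\hat q_Y(\tau_E|x)}{q_Y(\tau_E|x)}\right|=O_P\left(e_n\Big\{1+\log\frac{1-\tau_M}{1-\tau_E}\Big\}\right).$$

When $v_M$ dominates, these are the constant-index rates of Yoshida (2019) up to logarithms. Here they hold uniformly in $x$, for any range of the EVI.

## 4 Conclusion

With a varying EVI, tuning a single quadratic penalty cannot replace tuning the number of knots. We have found the resulting rate exponents and the boundary of consistency.

The lower bounds concern the estimator (3) with $r=2$, and are not minimax bounds over all estimators. They do not cover a logarithmic transformation of $Y$ or a smoothing parameter that depends on $x$. We have not decided consistency on the boundary $\min(\kappa-1,\theta-2m)=0$, where Theorem 1 excludes every polynomial rate. A lower bound for the Hill-type estimator built from quadratic fits also remains open, since errors at different levels may cancel.

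## Appendix

### Appendix A: Technical lemmas

Constants $c,C>0$ never depend on $n$, $K$ or $\lambda$. We begin with five standard facts.

First, A3 gives $q(x)/q(y)\le e^{AL|x-y|}$.

Second, for $g\in C^a$ with $a\le p+1$, a local quasi-interpolant $s\in S_K$ satisfies
$$|(g-s)^{(j)}(x)|\le CK^{j-a}\sup_{|y-x|\le C/K}|g^{(a)}(y)|,\qquad j\le\min(a,p)$$
(de Boor and Fix 1973; Lyche and Schumaker 1975). For $K\ge L$ we can therefore fix $s_0\in S_K$ with
$$|s_0-q|\le C(L/K)^mq,\qquad |s_0^{(m)}|\le CL^mq.\tag{4}$$

Third, the relative Vapnik–Chervonenkis inequalities (Boucheron et al. 2005, Theorem 5.1) give an event $\Omega_n$ of probability at least $1-n^{-2}$ with the following property. For every product of two intervals $H$, with $\pi_H=P\{(X,R)\in H\}$,
$$|\#\{i:(X_i,R_i)\in H\}-n\pi_H|\le C(\sqrt{n\pi_HL}+L).\tag{5}$$
In particular, the count lies between $n\pi_H/2-CL$ and $2n\pi_H+CL$.

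Fourth, for an interval $I$ put
$$N_I(\phi)=\|\phi\|_{L_\infty(I)}+|I|^{m-1/r}\|\phi^{(m)}\|_{L_r(I)}.$$
The scaled Sobolev inequality is
$$\max_{j<m}|I|^j\|\phi^{(j)}\|_{L_\infty(I)}+\int_I|\phi'|\le C\Big\{|I|^{-1}\int_I|\phi|+|I|^{m-1/r}\|\phi^{(m)}\|_{L_r(I)}\Big\}.\tag{6}$$

Fifth, let $r=2$. The optimality condition for (3) provides numbers $\xi_i$ with $I\{Y_i>\tilde q(X_i)\}\le\xi_i\le I\{Y_i\ge\tilde q(X_i)\}$ such that, for $a_i=\xi_i-\alpha$,
$$2\lambda\int\tilde q^{(m)}\phi^{(m)}=\sum_i a_i\phi(X_i)\qquad(\phi\in S_K).\tag{7}$$
Taking $\phi=1$ gives $\sum\xi_i=k$, and hence $\sum|a_i|\le2k$.

Write $d=\tilde q/q-1$ and $\xi_i^0=I(R_i>0)$. For $r=2$, write
$$\mu(x)=\lambda q(x)/k,\qquad b(x)=\max\{1/K,\mu(x)^{1/(2m)}\}.$$
A *cell* is an interval made of at least $p$ consecutive knot intervals.

**Lemma 1.** *For a cell $I$ and $e\in S_K$, there is $\phi\in S_K$ that equals $e$ to the left of $I$, vanishes to the right of $I$, and satisfies $N_I(\phi)\le CN_I(e)$. The same holds with left and right exchanged.*

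*Proof.* Let $u$ be the left endpoint of $I$. Expand $e^{(m)}$ in uniform B-splines of degree $p-m$, and retain those whose support begins before $u$. The retained terms vanish beyond $u+(p-m)/K$. By local linear independence, their sum has $L_r(I)$ norm at most $C\|e^{(m)}\|_{L_r[u,u+1/K]}$.

Integrate this sum $m$ times, matching the derivatives of $e$ at $u$. The result $e_1\in S_K$ equals $e$ on $[0,u]$, and $N_I(e_1)\le CN_I(e)$ by (6). Beyond $u+(p-m)/K$ it is a polynomial $P$ of degree less than $m$. This range includes a fraction at least $1/p$ of $I$, so $\|P\|_{L_\infty(I)}\le CN_I(e)$.

Choose equally spaced knots $t_0,\dots,t_p$ in $I$ with spacing at least $|I|/(2p)$. The powers $(x-t_l)^p$ form a basis of the polynomials of degree at most $p$. By scaling, $P=\sum c_l(x-t_l)^p$ with $|c_l||I|^p\le CN_I(e)$. Take $\phi=e_1-\sum c_l\max(x-t_l,0)^p$. ∎

**Lemma 2.** *Let $\chi$ be smooth and supported at distance at least $(p+1)/K$ from the complement of an interval $V\subset[0,1]$. Put $\phi=\sum_j\chi(x_j)B_j$, where $B_j$ is the uniform B-spline of degree $p$ centered at $x_j$. Then $\phi$ is supported in $V$, and*
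$$\|\phi^{(j)}\|_\infty\le\|\chi^{(j)}\|_\infty\quad(j=0,m),\qquad \|\phi^{(m)}-\chi^{(m)}\|_\infty\le CK^{-1}\|\chi^{(m+1)}\|_\infty,$$
$$\Big|\int e^{(m)}\phi^{(m)}\Big|\le C\|\chi^{(2m)}\|_\infty\int_V|e|\qquad(e\in S_K).$$

*Proof.* The value $\phi^{(j)}(x)$ is a convex combination of scaled differences $K^j\Delta^j\chi$, with step $1/K$, at points within $C/K$ of $x$. This gives the first line.

Next, $B_i^{(m)}$ is $K^m$ times an $m$th difference of translates of a B-spline of degree $p-m$. Moving this difference onto $\phi^{(m)}$ produces the differences $K^{2m}\Delta^{2m}\chi$. Hence $|\int B_i^{(m)}\phi^{(m)}|\le K^{-1}\|\chi^{(2m)}\|_\infty$. If $e=\sum c_iB_i$, local linear independence bounds the sum of $|c_i|/K$, over the $B_i$ that overlap the support of $\phi$, by $C\int_V|e|$. ∎

A *block* is an interval $V$ of length $\ell$ with $16(p+1)/K\le\ell\le1/L$. Fix a smooth function with values in $[0,1]$, supported in $[1/4,3/4]$ and equal to one on $[3/8,5/8]$. Rescale it to $V$ and let $\phi_V$ be the spline of Lemma 2. Then $0\le\phi_V\le1$, and $\phi_V=1$ on the middle eighth of $V$. If $r=2$ and $\mu\le\ell^{2m}$ on $V$, then (4), (7) and Lemma 2 with $e=\tilde q-s_0$ give
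$$\Big|\sum_i a_i\phi_V(X_i)\Big|\le Ck\Big\{\int_V|d|+\ell(L\ell)^m\Big\}.\tag{8}$$

In Lemmas 3–5 we take $r=2$, assume Conditions A and B, and let $n$ be large.

**Lemma 3.** *Let $1/K\le\beta\le L^{-2}$. Partition $[0,1]$ into consecutive cells $I_j$ with lengths between $\beta$ and $4p\beta$, and put $d_j=\sup_{I_j}|d|$. Then*
$$\beta d_j\le C\sum_l e^{-c|l-j|}\left\{\int_{I_l}|d|+\frac{\beta^{2m}}{k\min_{I_j}\mu}\sum_{X_i\in I_l}|a_i|\right\}+C\beta(L\beta)^m.$$
*If $\beta=1/K$, the term containing $a_i$ can be omitted.*

*Proof.* Put $e=\tilde q-s_0$. The last assertion follows from (4) and the equivalence of norms on polynomials, applied to $e$ on each knot interval.

For the general case we use a reproducing kernel. Exponential decay of such kernels is classical (see Nychka 1995), and we derive it by the hole-filling argument of Widman (1971). For $x\in I_j$, define $G\in S_K$ by
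$$\psi(x)=\int G\psi+\beta^{2m}\int G^{(m)}\psi^{(m)}\qquad(\psi\in S_K).$$
Let $\|\cdot\|$ be the norm of this inner product and $\|\cdot\|_l$ its restriction to $I_l$. By (6), $\|\psi\|_l^2\asymp\beta N_{I_l}(\psi)^2$. Thus $\|G\|^2=G(x)\le C\beta^{-1/2}\|G\|$.

For $l>j$, Lemma 1 supplies $\psi$ that vanishes to the left of $I_l$ and equals $G$ to its right. Since $\psi(x)=0$, we get $\sum_{l'>l}\|G\|_{l'}^2\le C\|G\|_l^2$. The tail sums therefore decrease geometrically. The left side is symmetric, so $N_{I_l}(G)\le C\beta^{-1}e^{-c|l-j|}$.

By (7),
$$e(x)=\int Ge+\frac{\beta^{2m}}{2\lambda}\sum_i a_iG(X_i)-\beta^{2m}\int G^{(m)}s_0^{(m)}.$$
Divide by $q(x)$ and use (4). The variation of $q$ is absorbed by the exponential factor because $L\beta\to0$. ∎

The next lemma treats bandwidths smaller than the spacing between exceedances.

**Lemma 4.** *Let $J\subset[0,1]$ be an interval of length $1/L$ on which $b\le1/(kL^2)$. Put $w_J(x)=e^{-L\,\mathrm{dist}(x,J)}$ and*
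$$D_J=\int w_J|d|,\qquad F_J=k^{-1}\sum_i w_J(X_i)|a_i|.$$
*On $\Omega_n$, for every $\sigma\in(0,1]$, we have $c/L\le\sigma^{-1}D_J+\sigma F_J$.*

*Proof.* Let $\bar b=\max_Jb$. Place $\lfloor1/(L\ell)\rfloor$ disjoint blocks of length $\ell=16(p+1)\bar b$ in $J$. For a small constant $c_1$, every block $V$ has at least one of the following properties:

1. It contains an $X_i$ with $R_i\ge-1/2$.
2. $\sup_V|d|>1/2$.
3. $\int_V|d|>c_1\ell$.

Indeed, if the first two fail, then $a_i=-\alpha$ throughout $V$. Since $n\ell/L\to\infty$ by B2, (5) gives $|\sum a_i\phi_V(X_i)|\ge ck\ell$. The third property then follows from (8).

By A4 and (5), at most $Ck$ blocks have the first property. At most $CD_J/\ell$ have the third. For the second, use Lemma 3 with $\beta=\max(1/K,\sigma\bar b)$. If $\beta>1/K$, then $\beta^{2m}/\mu\le C\sigma^2$ on the cells meeting $J$. Each cell meets a bounded number of blocks, so the number of blocks with the second property is at most
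$$C\sum_{I_j\cap J\ne\emptyset}d_j\le C\beta^{-1}\{D_J+\sigma^2F_J+L^{-1}(L\beta)^m\}.$$
Adding the three counts and multiplying by $\bar b$ gives
$$c/L\le C\{L^{-2}+\sigma^{-1}D_J+\sigma F_J+L^{-1}(L\bar b)^m\}.$$
The first and last terms are $o(1/L)$. ∎

**Lemma 5.** *Let $0<\rho<m/(2m+1)$ and $\varepsilon=k^{-\rho}$. With probability tending to one, every $\lambda$ with $\mathcal E_1(\lambda)\le\varepsilon$ satisfies*
$$b_-\ge\frac{c}{L^5k\varepsilon^2},\qquad W:=\frac1k\sum_i|\xi_i-\xi_i^0|\le C\varepsilon.$$

*Proof.* Work on $\Omega_n$. Fix a deterministic interval $J$ of length $1/L$ containing a minimizer of $q$. On $J$ we have $b\le Cb_-$. If $b\le1/(kL^2)$ there, Lemma 4 with $F_J\le2$ and $\sigma$ a small multiple of $1/L$ gives $\mathcal E_1\ge cL^{-2}>\varepsilon$. Hence $b_-\ge c/(kL^2)$.

*Step 1: few indicators change.* Put
$$b_0=\min(b_-,k^{-1/(2m+1)}),\qquad w=(kb_0)^{-1/2},\qquad \beta=\max(1/K,\sqrt\varepsilon\,b_0).$$
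Then $(L\beta)^m\le\varepsilon$, and $\beta^{2m}/\mu_-\le\varepsilon$ whenever $\beta>1/K$. Summing Lemma 3 over $j$ gives $\beta\sum_jd_j\le C\varepsilon$.

Since $\sum\xi_i=k$, (5) implies
$$kW\le2\sum_i\max(\xi_i^0-\xi_i,0)+C\sqrt{kL}.$$
A nonzero summand with $X_i\in I_j$ requires $0<R_i\le d_j$. For every interval $I$ and every $t>0$, A4 and (5) give
$$\#\{i:X_i\in I,\ 0<R_i\le t\}\le C(k|I|t+L).$$
For $t>1/2$ this uses $P(R>0\mid X)=\alpha$. Count separately the observations with $0<R_i\le t$ and the contributing observations in cells with $d_j>t$. There are at most $C\varepsilon/(\beta t)$ such cells, so
$$W\le C\{t+\varepsilon+L\varepsilon/(k\beta t)\}.$$
Optimizing in $t$ yields
$$W\le C(\varepsilon+L^{1/2}\varepsilon^{1/4}w).\tag{9}$$

*Step 2: the noise forces them to change.* Consider dyadic lengths $\ell$ with
$$\max(1/k,L/K)\le\ell\le2L^3k^{-1/(2m+1)}.$$
For each, fix $\lfloor1/(L\ell)\rfloor$ disjoint blocks in $J$ and put $Z_V=\sum_i(\xi_i^0-\alpha)\phi_V(X_i)$.

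Condition on a design whose interval counts satisfy (5). The $\xi_i^0$ are independent Bernoulli variables with mean $\alpha$. Hence the $Z_V$ are independent and centered, with variances of order $k\ell$ and fourth moments at most $C(k\ell)^2$. Hölder's inequality gives $E|Z_V|\ge c\sqrt{k\ell}$. By Chebyshev's inequality,
$$\sum_V|Z_V|\ge ckL^{-1}(k\ell)^{-1/2}\tag{10}$$
except with probability $O(L\ell)$. Summing over the dyadic lengths, (10) holds for all of them with probability tending to one. This event does not depend on $\lambda$.

Suppose that $b_-\le k^{-1/(2m+1)}$, and choose the dyadic $\ell\in[L^3b_-,2L^3b_-)$. By (8), $\sum_V|Z_V|\le kW+Ck\varepsilon$. Together with (9) and (10), this gives
$$cL^{-5/2}w\le C\varepsilon+CL^{1/2}\varepsilon^{1/4}w.$$
The last term can be absorbed, so $w\le CL^{5/2}\varepsilon$. If instead $b_->k^{-1/(2m+1)}$, then $w\le\varepsilon$ by definition. The bound on $w$ proves the first assertion, and (9) then proves the second. ∎

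The last lemma supplies all the upper bounds.

**Lemma 6.** *Assume Conditions A, with $n\ge3$, $1/n\le\alpha\le\alpha_0$ and $r\in\{1,2\}$. Put*
$$\mu(x)=\lambda q(x)^{r-1}/k,\qquad b(x)=\max\{1/K,(\mu(x)\varepsilon^{r-2})^{1/(mr)}\}.$$
*There is $\delta=\delta(A,m,p)>0$ such that $\mathcal E_\infty(\lambda)\le2\varepsilon$ on $\Omega_n$ whenever*
$$0<\varepsilon\le\delta,\qquad (Lb_+)^m\le\delta\varepsilon,\qquad \{L/(kb_-)\}^{1/2}\le\delta\varepsilon.\tag{11}$$
*Suppose further that $r=2$, $p\ge2m-1$, and $q\in C^{2m}$ is constant near each endpoint with $|q^{(2m)}|\le AL^{2m}q$. Then the second condition can be replaced by $(Lb_+)^{2m}\le\delta\varepsilon$.*

*Proof.* Partition $[0,1]$ from left to right, giving the cell that starts at $x$ the length $p\lceil Kb(x)\rceil/K$ and merging the final remainder into the preceding cell. Then $|I_j|\asymp b$ on $I_j$. We shall choose an integer $l_0$, and then $\delta$ so small that $q$ and $b$ vary by a factor at most two over any $2l_0+1$ consecutive cells. The constants below do not depend on $l_0$ or $\delta$. Put $q_j=\min_{I_j}q$ and
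$$\mathcal B=\{s\in S_K:\max_jN_{I_j}(s-s_0)/q_j\le\varepsilon\}.$$
By (4), it suffices to show that all minimizers of (3) lie in $\mathcal B$.

*Step 1: continuation.* Let $\xi_i^*=I\{Y_i>s_0(X_i)\}$. For $t\in[0,1]$, define
$$\Phi_t(s)=\sum_i\rho_\tau(Y_i-s(X_i))+t\sum_i(\xi_i^*-\alpha)s(X_i)+\lambda\int|s^{(m)}-ts_0^{(m)}|^r.$$
Then $\Phi_0$ is (3), and $s_0$ minimizes $\Phi_1$. We claim that no $\Phi_t$ has a minimizer on $\partial\mathcal B$.

Given the claim, consider the set of $t$ for which $\Phi_t$ has a minimizer in $\mathcal B$. It contains $1$ and is closed by compactness. At each of its points, $\min_{\partial\mathcal B}\Phi_t>\min_{\mathcal B}\Phi_t$. This inequality persists for nearby $t$, and by convexity it forces all minimizers into $\mathcal B$. The set is thus also open, so it contains $0$, as required.

To prove the claim, suppose that $s\in\partial\mathcal B$ minimizes $\Phi_t$. Put $e=s-s_0$, $g=(1-t)s_0^{(m)}$ and $u_j=N_{I_j}(e)/(q_j\varepsilon)$. Then $u_j\le1$, with equality at some $j_0$. The optimality condition is $\sum_jT_j(\phi)=0$ for all $\phi\in S_K$, where
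$$T_j(\phi)=\sum_{X_i\in I_j}(\xi_i^*-\xi_i)\phi(X_i)+\lambda\int_{I_j}z\phi^{(m)}-(1-t)\sum_{X_i\in I_j}(\xi_i^*-\alpha)\phi(X_i).$$
Here $I\{Y_i>s(X_i)\}\le\xi_i\le I\{Y_i\ge s(X_i)\}$, and $z$ is a subgradient of $|\cdot|^r$ at $e^{(m)}+g$.

*Step 2: estimates on one cell.* Put $E=k|I_{j_0}|q_{j_0}\varepsilon^2$. We show that, for $|j-j_0|\le l_0$,
$$|T_j(\phi)|\le CE\,\frac{N_{I_j}(\phi)}{q_j\varepsilon},\qquad T_j(e)\ge E(cu_j^2-C\delta).\tag{12}$$
Write $I=I_j$. From (4), (11) and the definition of $b$, we have on $I$
$$|s_0-q|+|I|^m|g|\le C\delta q_j\varepsilon,\qquad L\le C\delta^2k|I|\varepsilon^2,\qquad \lambda|I|^{1-mr}(q_j\varepsilon)^r\le CE.\tag{13}$$

If $\xi_i\ne\xi_i^*$, then $|R_i|\le2\varepsilon$. By A4 and (5), $I$ contains at most $Ck|I|\varepsilon$ such observations. This bounds the first term of $T_j(\phi)$. The second is bounded by Hölder's inequality, (13) and $|z|\le r(|e^{(m)}|+|g|)^{r-1}$. For the third, A4, (5) and (13) give, for every interval $I'\subset I$,
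$$\Big|\sum_{X_i\in I'}(\xi_i^*-\alpha)\Big|\le C(\sqrt{k|I|L}+\delta k|I|\varepsilon+L)\le C\delta k|I|\varepsilon.$$
Summation by parts and (6) bound the third term by $C\delta EN_I(\phi)/(q_j\varepsilon)$. This proves the first part of (12).

Now take $\phi=e$. Every summand in the first term is nonnegative, and $ze^{(m)}\ge|e^{(m)}|^r-2|g|^r$. Therefore
$$T_j(e)\ge\sum_{X_i\in I}(\xi_i^*-\xi_i)e(X_i)+\lambda\int_I|e^{(m)}|^r-C\delta E.$$
At least one of the following holds:
$$\lambda\int_I|e^{(m)}|^r\ge cu_j^2E,\qquad\text{or}\qquad |I|^{-1}\int_I|e|\ge cu_jq_j\varepsilon.$$
Indeed, if $b=1/K$ throughout $I$, the cell has boundedly many knot intervals, and norm equivalence gives the second alternative. Otherwise $\lambda|I|^{1-mr}(q_j\varepsilon)^r\asymp E$, and (6) gives one of the two.

The first alternative proves (12) directly. Under the second, recall from (6) that $\int_I|e'|\le Cu_jq_j\varepsilon$. Split $I$ into a sufficiently large constant number of equal parts. On one of them, $e$ has constant sign and $|e|\ge cu_jq_j\varepsilon$. By A4, (5) and (13), at least $(cu_j-C\delta)k|I|\varepsilon$ observations in that part lie strictly between $s_0$ and $s$. Each contributes $|e(X_i)|$ to the first term. This completes the proof of (12).

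*Step 3: localization.* For $1\le l\le l_0$, use Lemma 1 to cut off $e$ in the cells $j_0-l$ and $j_0+l$. If one of these cells does not exist, make no cut on that side, and set $u_j=0$ for nonexistent cells. The optimality condition and (12) give
$$\sum_{|j-j_0|<l}u_j^2\le C_1(u_{j_0-l}+u_{j_0+l})+C_1l_0\delta.$$
Take $C_1l_0\delta\le1/2$. The left side is at least one, so $u_{j_0-l}+u_{j_0+l}\ge1/(2C_1)$ for every $l\le l_0$. At $l=l_0$, the left side is then at least $(l_0-1)/(8C_1^2)$, whereas the right side is at most $2C_1+1/2$. A large $l_0$ gives a contradiction, which proves the claim.

*The smoother case.* Choose $s_0$ with $|(s_0-q)^{(j)}|\le CL^{2m}K^{j-2m}q$ for $j=0,m$. In $T_j$, replace $g$ by $(1-t)(s_0-q)^{(m)}$ and add the term $2(-1)^m(1-t)\lambda\int_{I_j}q^{(2m)}\phi$. Integration by parts shows that $\sum_jT_j(\phi)$ is unchanged. The bounds (13) still hold. Since $\mu L^{2m}\le\delta\varepsilon$, the added term is at most $C\delta EN_{I_j}(\phi)/(q_j\varepsilon)$ in absolute value. Steps 2 and 3 therefore apply as before. ∎

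### Appendix B: Proofs of the theorems

For each $\zeta>0$, A2 and (2) provide fixed intervals $J_0,J_1\subset(0,1)$ of positive length such that, for large $n$,
$$q\le q_+k^{-\theta+\zeta}\ \text{ on }J_0,\qquad q\ge q_+k^{-\zeta}\ \text{ on }J_1.\tag{14}$$

**Proof of Theorem 1.** Decreasing $\rho$ strengthens the assertion, so we may assume $\rho<m/(2m+1)$. Put $\varepsilon=k^{-\rho}$ and fix a sufficiently small $\zeta>0$.

Let $\chi$ be a deterministic smooth function, bounded by a constant and supported in a fixed compact subset of $(0,1)$. Let $\phi$ be its spline from Lemma 2. By Chebyshev's inequality, $|\sum(\xi_i^0-\alpha)\phi(X_i)|\le k\varepsilon$ with probability tending to one. Work on this event and on that of Lemma 5, and suppose that $\mathcal E_1(\lambda)\le\varepsilon$ for some $\lambda$.

Since $\rho>(1-\kappa)/2$, the lower bound on $b_-$ in Lemma 5 exceeds $1/K$. Thus $\mu_-=b_-^{2m}$, and (2) gives
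$$\mu_+\ge k^{\theta+2m(2\rho-1)-o(1)}.\tag{15}$$

The bound on $W$ in Lemma 5 shows that the right side of (7) is $O(k\varepsilon)$. For the left side, write
$$\int\tilde q^{(m)}\phi^{(m)}=\int q^{(m)}\chi^{(m)}+\int(\tilde q-s_0)^{(m)}\phi^{(m)}+\int s_0^{(m)}(\phi-\chi)^{(m)}+(-1)^m\int(s_0-q)\chi^{(2m)}.$$
Lemma 2 and (4) now yield
$$\mu_+\left\{\frac1{q_+}\Big|\int q^{(m)}\chi^{(m)}\Big|-C\varepsilon\|\chi^{(2m)}\|_\infty-\frac{CL^m}{K}\|\chi^{(m+1)}\|_\infty\right\}\le C\varepsilon.\tag{16}$$
Fix a nonzero smooth function $\chi_1\ge0$ compactly supported in $J_1$.

(a) Choose a smooth $\chi_0$, compactly supported in $J_0$, with the same moments of orders $0,\dots,2m-1$ as $\chi_1$. A bump function times a suitable polynomial has this property. Let $\chi$ be the $2m$-fold primitive of $\chi_1-\chi_0$ that vanishes near zero. The moment conditions make it vanish near one as well.

By (14), $|\int q^{(m)}\chi^{(m)}|=|\int q(\chi_1-\chi_0)|\ge cq_+k^{-\zeta}$. The other terms in braces in (16) are $o(k^{-\zeta})$, so $\mu_+\le Ck^{\zeta-\rho}$. Comparison with (15) gives
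$$(4m+1)\rho\le2m-\theta+\zeta+o(1).$$
For small $\zeta$ this contradicts $\rho>\rho_2$.

(b) Take $\chi(x)=\chi_1(x)\cos(\omega x)$, where $\omega=2^l$ and $\omega^m\asymp k^{\rho-2\zeta}$. Then $\|\chi^{(j)}\|_\infty\le C\omega^j$ for $j\le2m$, and
$$\chi^{(m)}=\omega^m\chi_1\cos(\omega x+m\pi/2)+O(\omega^{m-1}).$$
Since $q=h\alpha^{-\gamma}$, Leibniz's rule gives
$$q^{(m)}=\alpha^{-\gamma}\sum_{j\ge1}j^{-2}\cos(2^jx+m\pi/2)+g,\qquad |g|+|g'|\le CL^{m+1}q_+.$$
Every nonzero frequency $2^j\pm2^l$ has absolute value at least $\omega/2$. One integration by parts in each oscillating term therefore gives
$$\int q^{(m)}\chi^{(m)}=\frac{\omega^m}{2l^2}\int\alpha^{-\gamma}\chi_1+O(\omega^{m-1}L^{m+1}q_+).$$
By (14), the expression in braces in (16) is at least
$$\omega^m\{cL^{-2}k^{-\zeta}-CL^{m+1}/\omega-Ck^{-2\zeta}-CL^m\omega/K\}.$$
For small $\zeta$ the first term dominates, because $0<\rho/m<\kappa$. Hence $\mu_+\le CL^2k^{3\zeta-2\rho}$. Comparison with (15) gives
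$$(4m+2)\rho\le2m-\theta+3\zeta+o(1).$$
For small $\zeta$ this contradicts $\rho>\rho_1$. ∎

**Proof of Theorem 2.** Choose $\zeta>0$ with $\theta-4\zeta>2m$, and work on $\Omega_n$.

First suppose that $\mu_+\le k^{2\zeta}$. By (14), $\mu\le k^{-2m-\zeta}$ on $J_0$. Since $\kappa>1$, it follows that $b\le1/(kL^2)$ there. Sum Lemma 4 over $\lfloor L|J_0|\rfloor$ disjoint subintervals $J$ of length $1/L$. Their weights satisfy $\sum_Jw_J\le C$, so
$$c|J_0|\le\sigma^{-1}\mathcal E_1(\lambda)+\sigma.$$
Taking $\sigma$ to be a small multiple of $|J_0|$ gives $\mathcal E_1(\lambda)\ge c|J_0|^2$.

Now suppose that $\mu_+>k^{2\zeta}$. We may assume $\mathcal E_1(\lambda)\le1$. Let $P$ be the Taylor polynomial of $\tilde q$ at zero of degree $m-1$, so that $\|\tilde q-P\|_\infty\le\|\tilde q^{(m)}\|_2$. Taking $\phi=\tilde q-P$ in (7) gives $2\lambda\|\tilde q^{(m)}\|_2^2\le2k\|\tilde q^{(m)}\|_2$. Therefore
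$$\|\tilde q-P\|_\infty\le k/\lambda\le q_+k^{-2\zeta}.$$
By (14), $\int_{J_0}|\tilde q|\le2q_+k^{-\theta+\zeta}$, and hence $\int_{J_0}|P|\le Cq_+k^{-2\zeta}$. Equivalence of norms on polynomials now gives $\|\tilde q\|_\infty\le Cq_+k^{-2\zeta}$. Thus $|\tilde q/q|\le Ck^{-\zeta}$ on $J_1$, and $\mathcal E_1(\lambda)\ge|J_1|/2$ for large $n$. ∎

**Proof of Theorem 3.** In (a), $\mu_+=k^{-2\rho_1}$. By B2, (2) and the definition of $\rho_1$,
$$(Lb_+)^m\le k^{-\rho_1+o(1)},\qquad \frac1{kb_-}=k^{-1+\min\{\kappa,(2\rho_1+\theta)/(2m)\}+o(1)}\le k^{-2\rho_1+o(1)}.$$
In (b), $\mu_+=k^{-\rho_2}$, and similarly
$$(Lb_+)^{2m}\le k^{-\rho_2+o(1)},\qquad \frac1{kb_-}=k^{-1+\min\{\kappa,(\rho_2+\theta)/(2m)\}+o(1)}\le k^{-2\rho_2+o(1)}.$$
Apply the corresponding part of Lemma 6 with $\varepsilon=k^{-\rho}/2$. ∎

**Proof of Theorem 4.** Take $\varepsilon=C_2v_k$ with $C_2\ge1$. The function $b$ of Lemma 6 is the constant $\max\{1/K,(v_k/C_2)^{1/m}/L\}$. Hence $(Lb)^m\le v_k$ and $L/(kb)\le C_2^{1/m}v_k^2$. The last two conditions in (11) hold for large $C_2$, and the first holds when $k/L^2$ is large enough. ∎

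**Proof of Theorem 5.** By Theorem 4 and a union bound, with probability at least $1-M/n^2$ all the fits are positive and
$$\sup_x\left|\log\frac{\tilde q_Y(\tau_j|x)}{q_Y(\tau_j|x)}\right|\le C\left(\frac{L^2}{[n^\eta]+j}\right)^{m/(2m+1)}\qquad(j\le M).$$
Both the average of these bounds and the last of them are $O(v_M)$. Stirling's formula gives
$$\frac1{M-1}\sum_{j<M}\log\frac{[n^\eta]+M}{[n^\eta]+j}=1+O(n^\eta L/M).$$
Together with A5, this proves the bound for $\hat\gamma$. By A5 again, the logarithmic error of $\hat q_Y(\tau_E|x)$ is at most
$$|\hat\gamma(x)-\gamma(x)|\log\frac{1-\tau_M}{1-\tau_E}+Cv_M+C(M/n)^\nu,$$
which proves the second bound. ∎
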